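# Gaussian width and optimal embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the normalized differences of a set $A\subset\ell_2$ have gaussian width at most $w$. A random matrix then embeds $A$ with relative error $\varepsilon$ in a dimension of order $w^2/\varepsilon^2$. We determine how much can be gained, in the worst case, by using an arbitrary map adapted to $A$. For $w\ge3$ and $0<\varepsilon\le1/2$, the optimal dimension is of order $w^4/\big(\varepsilon^2(w^2+\log(1/\varepsilon))\big)$. When $\log(1/\varepsilon)=o(w^2)$ it equals $(1+o(1))w^2/\varepsilon^2$, so that even the constant given by a gaussian matrix is optimal. The lower bounds rest on a construction of sets with almost prescribed difference directions, on which non-linear embeddings can be linearized.

## 1 Introduction

This article concerns the limits of dimension reduction when the complexity of a set is measured by a gaussian parameter rather than by its cardinality. A map $f:A\to\ell_2^k$, defined on $A\subset\ell_2$, is an *$\varepsilon$-isometry* if
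$$(1-\varepsilon)|x-y|\le|f(x)-f(y)|\le(1+\varepsilon)|x-y|\qquad\text{for all }x,y\in A .$$
Johnson and Lindenstrauss [6] showed that for an $N$-point set one may take $k\le C\varepsilon^{-2}\log N$. The relevant feature of $A$ in their argument is the set
$$T(A)=\Big\{\frac{x-y}{|x-y|}:\ x,y\in A,\ x\ne y\Big\}.$$
For $T\subset\ell_2$ let $\ell_*(T)=\mathbb E\sup_{t\in T}|\sum_i g_it_i|$ be its gaussian width, where the $g_i$ are independent standard gaussian variables. Since $T(A)$ is symmetric, $\ell_*(T(A))$ is equivalent to Talagrand's functional $\gamma_2(T(A))$ [16]. It is at most $2\sqrt{\log N}$, but it may be finite for infinite sets as well.

**Definition 1.1** Let $k(w,\varepsilon)$ be the least $k$ such that every $A\subset\ell_2$ with $\ell_*(T(A))\le w$ admits an $\varepsilon$-isometry, not necessarily linear, into $\ell_2^k$.

By Tychonoff's Theorem, a set admits an $\varepsilon$-isometry into $\ell_2^k$ whenever all its finite subsets do. Thus $k(w,\varepsilon)$ does not change if only finite sets are considered.

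Gordon's inequalities for gaussian matrices [3] imply that
$$k(w,\varepsilon)\le\frac{w^2}{\varepsilon^2}+2. \tag{1}$$
Klartag and Mendelson [7] proved that a dimension of this order suffices for any matrix with independent, isotropic, subgaussian rows, with a constant depending on the subgaussian norm. We ask how far this sharpened Johnson-Lindenstrauss Lemma can be improved.

For cardinality, the corresponding question has been answered up to constants. The worst-case dimension for $N$ points is of order $\min\{N,\varepsilon^{-2}\log(2+\varepsilon^2N)\}$. The lower bound is due to Larsen and Nelson [9] and Alon and Klartag [1], and the upper bound to Jain [5]. Taking $N=\lfloor e^{w^2/4}\rfloor$, one finds that (1) is sharp up to a constant factor as long as $\log(1/\varepsilon)\le cw^2$. However, this argument never gives more than $e^{w^2/4}$, so for a fixed $w$ it does not even show that $k(w,\varepsilon)$ tends to infinity as $\varepsilon\to0$. The lower bounds of [4], which involve the width of $A$ itself, also remain bounded as $\varepsilon\to0$.

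Our main result gives the order of $k(w,\varepsilon)$ with no relation assumed between the parameters, and its leading constant when $\varepsilon$ is not too small.

**Theorem 1.2** *There is an absolute constant $C$ such that for all $w\ge3$ and $0<\varepsilon\le1/2$,*
$$\frac{w^4}{\varepsilon^2\big(w+C\sqrt{\log(w/\varepsilon)}\big)^2}\ \le\ k(w,\varepsilon)\ \le\ \min\Big\{\frac{w^2}{\varepsilon^2}+2,\ \frac{Cw^4}{\varepsilon^2\log(w/\varepsilon)}\Big\}. \tag{2}$$
*In particular, in this range,*
$$k(w,\varepsilon)\sim\frac{w^2}{\varepsilon^2}\cdot\frac{w^2}{w^2+\log(1/\varepsilon)},$$
*and $k(w,\varepsilon)=(1+o(1))\,w^2/\varepsilon^2$ as $\log(1/\varepsilon)/w^2\to0$.*

There are therefore two regimes. If $\log(1/\varepsilon)=o(w^2)$, for example if $\varepsilon$ is fixed and $w\to\infty$, then no method of embedding saves a fixed proportion of the dimensions in (1) for all sets. If $\log(1/\varepsilon)$ is much larger than $w^2$, then the bound $w^2/\varepsilon^2$ can be improved for every set by a factor of order $\log(1/\varepsilon)/w^2$, and in general by no more. The upper bounds come from linear maps, while the lower bound applies to all maps.

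The behavior in the second regime can be observed on a single set.

**Corollary 1.3** *There is a compact set $A\subset\ell_2$ with $\ell_*(T(A))<\infty$ such that, for every $0<\varepsilon\le1/2$, the least $k$ for which $A$ admits an $\varepsilon$-isometry into $\ell_2^k$ satisfies $k\sim\varepsilon^{-2}/\log(1/\varepsilon)$.*

Let us describe the main difficulty. We say that a linear map $L$ is *$\varepsilon$-isometric on* a set $T$ of unit vectors if $1-\varepsilon\le|Lt|\le1+\varepsilon$ for all $t\in T$. In Section 3 we find sets $T$ of small width on which no linear map into $\ell_2^k$ is $\varepsilon$-isometric. They have to be converted into sets $A$ that resist non-linear maps. The choice $A=T\cup\{0\}$ creates new directions, and in the second regime these increase the width by an unbounded factor. Placing the elements of a finite set $T$ at widely separated distances from the origin creates almost no new directions, but such a set embeds almost isometrically in a line. The next theorem performs the conversion at the price of four extra coordinates, with no loss in the distortion or in the target dimension.

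**Theorem 1.4** *Let $T\subset S^{n-1}$ be non-empty and let $0<\eta<1$. There is a set $A\subset\mathbb R^4\oplus\mathbb R^n$ with the following properties.*

1. *Every element of $T(A)$ is within distance $\eta$ of a vector $(y,\lambda t)$, where $y\in\mathbb R^4$, $t\in T$ and $|y|^2+\lambda^2\le1$.*
2. *Let $Y$ be a finite-dimensional normed space and let $0<a\le b$. If some $f:A\to Y$ satisfies $a|x-x'|\le\|f(x)-f(x')\|\le b|x-x'|$ for all $x,x'\in A$, then there is a linear map $L:\mathbb R^n\to Y$ with $a\le\|Lt\|\le b$ for all $t\in T$.*

The proof builds on OpenAI's recent solution of the Lang-Plaut problem [13]. From that work we take the use of periodic sheets at widely separated scales, of strips with very different widths, and of a lexicographically extremal derivative to make the offset of a sheet almost constant. In [13] the sheets lie over a plane, and any two sheets of the same scale overlap. The resulting set has difference directions of infinite width. We work over $\mathbb R^3$, where the sheets can be made to approach each other only along the edges of a prescribed graph. This gives control of the directions, and a second differentiation then produces the linear map.

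We close the introduction by fixing notation. The Euclidean norm is $|\cdot|$, and logarithms are natural. The letters $c,C$ stand for positive absolute constants, not necessarily the same at each appearance, and $u\sim v$ means that $cv\le u\le Cv$. The standard gaussian facts we use (concentration of Lipschitz functions and Sudakov's inequality) may be found in [17].

## 2 Linearization

This section contains the proof of Theorem 1.4. Passing to a dense subset of $T$ and to its linear span, we may assume that $T$ is countable and contains a basis $t_1,\dots,t_n$ of $\mathbb R^n$. Let $\mathbb F\subset\mathbb R$ be the countable field generated by the coordinates of the elements of $T$. Put $\kappa=\eta/4$ and
$$P=\Big\{\sum_{i=1}^n\lambda_it_i:\ 0\le\lambda_i\le\kappa/n\Big\},\qquad P_0=P\cap\mathbb F^n .$$
Then $0\in P$ and $\operatorname{diam}P\le\kappa$. The set $P_0$ consists of those points of $P$ whose coefficients $\lambda_i$ lie in $\mathbb F$. Call two distinct points *adjacent* if their difference is a multiple of an element of $T$.

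The first lemma shows that it is enough to preserve the distances between adjacent points.

**Lemma 2.1** *Let $Y$ be a finite-dimensional normed space and let $0<a\le b$. Assume that for every finite $V\subset P_0$ and every $\delta>0$ there is $\varphi:V\to Y$ such that*
$$a|x-y|-\delta\le\|\varphi(x)-\varphi(y)\|\le b|x-y|+\delta\qquad\text{for all adjacent }x,y\in V. \tag{3}$$
*Then there is a linear map $L:\mathbb R^n\to Y$ with $a\le\|Lt\|\le b$ for all $t\in T$.*

**Proof.** By changing one coefficient at a time, any $x,y\in P_0$ can be joined in $P_0$ by at most $n$ steps between adjacent points, of total length at most $C_T|x-y|$. Here $C_T$ depends only on the basis.

Exhaust $P_0$ by finite sets containing $0$, let $\delta\to0$, and normalize the corresponding maps to vanish at $0$. They are pointwise bounded, so a subsequence converges to a map $\varphi:P_0\to Y$ satisfying (3) with $\delta=0$. This map is $bC_T$-Lipschitz and therefore extends to $P$.

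Let $x$ be an interior point of $P$, let $t\in T$, and let $s$ be a sufficiently small rational number. If $x'\in P_0$ is close to $x$, then $x'+st\in P_0$. By continuity,
$$a|s|\le\|\varphi(x+st)-\varphi(x)\|\le b|s|.$$
By Rademacher's Theorem $\varphi$ is differentiable at some interior point, and we let $L$ be its derivative there. ∎

The second lemma is a variant of the extremal argument of [13]. We write $e_1,e_2,e_3$ for the standard basis of $\mathbb R^3$.

**Lemma 2.2** *Let $\mathcal D$ be a non-empty compact set of linear maps from $\mathbb R^3$ to a finite-dimensional normed space $Y$. There are $D_0\in\mathcal D$ and a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, with the following property. If $l\in\{1,2,3\}$ and $D$ is a random element of $\mathcal D$ such that $\|\mathbb E(D-D_0)e_m\|\le\tau$ for all $m\le l$, then*
$$\mathbb E\|(D-D_0)e_l\|\le\omega(\tau).$$

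**Proof.** Fix a basis of $Y$. List the coordinates of $De_1$, then those of $De_2$, and then those of $De_3$. Let $D_0$ be the lexicographically largest element of $\mathcal D$ with respect to this list.

Suppose first that $\mathbb E(D-D_0)e_m=0$ for all $m\le l$. The first coordinate of $D-D_0$ is non-positive and has mean zero, so it vanishes almost surely. Consequently the second coordinate is almost surely non-positive, and so on. It follows that $De_m=D_0e_m$ almost surely for all $m\le l$.

Now let $\omega(\tau)$ be the supremum of $\mathbb E\|(D-D_0)e_l\|$ over all $l$ and $D$ satisfying the hypothesis. The probability measures on $\mathcal D$ form a weakly compact set, so the preceding paragraph shows that $\omega(\tau)\to0$. ∎

We next define the pieces from which $A$ is assembled. For positive integers $i\le N$ and $W$, let
$$I(i,N,W)=\bigcup_{q\in\mathbb Z}\big(W(2Nq+2i-2),\ W(2Nq+2i-1)\big).$$
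This set has period $2NW$ and consists of open intervals of length $W$. The sets corresponding to different values of $i$ are at distance at least $W$ from each other.

Let $V=\{x_1,\dots,x_N\}\subset P_0$ contain $M\ge1$ adjacent pairs, and list them as $\{x_{i(s)},x_{j(s)}\}$, $1\le s\le M$. Given integers $W_1\ge W_2\ge1$, put
$$I_s=I(s,M,W_1),\qquad J_l=I(l,2,W_2),\qquad K_i=I(i,N,1).$$
Let $U_i\subset\mathbb R^3$ be the union of the following open sets:

- the *tubes* $\mathbb R\times J_1\times K_i$;
- the *plates* $I_s\times\mathbb R\times K_i$, for every $s$ such that $i\in\{i(s),j(s)\}$;
- the *columns* $I_s\times J_2\times\mathbb R$, for every $s$ such that $i=i(s)$.

The *pattern* associated with $(V,W_1,W_2)$ is the set
$$B=(\mathbb R^3\times\{0\})\ \cup\ \bigcup_{i=1}^N\big(U_i\times\{(1,x_i)\}\big)\ \subset\ \mathbb R^3\oplus(\mathbb R\oplus\mathbb R^n).$$
We call $0$ and the vectors $(1,x_i)$ its *heights*. The pattern is periodic in the first three coordinates, with periods
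$$\pi_1=2MW_1,\qquad\pi_2=4W_2,\qquad\pi_3=2N.$$

**Lemma 2.3** *For any $z,z'\in B$ there is $t\in T$ such that $\operatorname{dist}(z-z',\mathbb R^4\oplus\mathbb Rt)\le\kappa|z-z'|$.*

**Proof.** We first check that $\operatorname{dist}(U_i,U_j)\ge1$ if $x_i,x_j$ are distinct and not adjacent. The tubes and plates of one set are separated from those of the other in the third coordinate. Columns are separated from tubes in the second coordinate. A column of one set and a plate or column of the other have different indices $s$, so they are separated in the first coordinate.

If $z,z'$ have the same height, or their heights correspond to adjacent points, then $z-z'\in\mathbb R^4\oplus\mathbb Rt$ for some $t\in T$. In every other case $|z-z'|\ge1$, either by the preceding paragraph or because of the fourth coordinate. The component of $z-z'$ in $\mathbb R^n$ always has norm at most $\kappa$, and the lemma follows. ∎

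**Proof of Theorem 1.4.** There are countably many patterns. Let $B_1,B_2,\dots$ be a list in which each appears infinitely often, and let $\sigma_\nu$ be the least distance between two distinct heights of $B_\nu$. Choose $r_\nu>0$ decreasing so quickly that
$$2\sum_{\mu>\nu}r_\mu\le\kappa\,r_\nu\sigma_\nu\qquad\text{for every }\nu. \tag{4}$$
Consider the finitely supported sequences $h=(h_\nu)$ in which $h_\nu$ is a height of $B_\nu$. For each of them, the set
$$\Omega_h=\{p\in\mathbb R^3:\ (p/r_\nu,h_\nu)\in B_\nu\text{ for all }\nu\}$$
is open. Define
$$A=\bigcup_h\ \Omega_h\times\Big\{\sum_\nu r_\nu h_\nu\Big\}.$$

*Step 1: the directions.* Let $z,z'\in A$ come from $(p,h)$ and $(p',h')$. If $h=h'$, then $z-z'\in\mathbb R^3$. Otherwise let $\nu$ be the first index at which $h$ and $h'$ differ, and write $z-z'=u+v$, where
$$u=r_\nu\big[(p/r_\nu,h_\nu)-(p'/r_\nu,h'_\nu)\big].$$
Then $|u|\ge r_\nu\sigma_\nu$. Two heights of a pattern are at distance at most $2$, so $|v|\le\kappa|u|$ by (4). By Lemma 2.3, there is $t\in T$ such that
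$$\operatorname{dist}(z-z',\mathbb R^4\oplus\mathbb Rt)\le2\kappa|u|\le\frac{2\kappa}{1-\kappa}|z-z'|\le\eta|z-z'|.$$
Projecting $(z-z')/|z-z'|$ onto $\mathbb R^4\oplus\mathbb Rt$ gives the first property.

*Step 2: the choice of a location and a scale.* Let $f$ be as in the second property. The maps $f_h(p)=f(p,\sum_\nu r_\nu h_\nu)$ are $b$-Lipschitz on $\Omega_h$. Let $\mathcal D$ be the closure of the set of their derivatives, taken over all $h$ and all points of differentiability. It is non-empty and compact, so Lemma 2.2 supplies $D_0$ and $\omega$.

Fix a finite set $V\subset P_0$ and $\delta>0$. By Lemma 2.1, it suffices to find $\varphi$ satisfying (3), and we may assume that $V$ contains $M\ge1$ adjacent pairs. Put $R=2(1+2b)$ and $\delta'=\delta/(5M)$. Choose integers $W_2$, then $W_1\ge W_2$, and then $W_0\ge W_1$, such that
$$\pi_3\,\omega(R/W_2)\le\delta',\qquad\pi_2\,\omega(R/W_1)\le\delta',\qquad\pi_1\,\omega(R/W_0)\le\delta'. \tag{5}$$
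This is possible because in each inequality the period is determined by earlier choices. Let $B$ be the pattern of $(V,W_1,W_2)$, and let $Q=\prod_{l=1}^3(0,W_0\pi_l)$.

Choose $h$ and $p_0\in\Omega_h$ such that $f_h$ has a derivative $D$ at $p_0$ with $\|D-D_0\|\operatorname{diam}Q\le1/2$. Take a large index $\nu$ for which $B_\nu=B$ and $h_\nu=0$, and write $r=r_\nu$. Let $q\in\prod_l\pi_l\mathbb Z$ be a nearest point to $p_0/r$. The set $r(q+\overline Q)$ lies within distance $2r\operatorname{diam}Q$ of $p_0$. Hence, if $\nu$ is large enough, this set is contained in $\Omega_h$ and
$$\Big\|\frac{f_h(r(q+p))-f_h(rq)}r-D_0p\Big\|\le1\qquad\text{for all }p\in Q. \tag{6}$$

Let $h^i$ be obtained from $h$ by setting its $\nu$-th entry equal to $(1,x_i)$. For $p\in Q\cap U_i$ we have $r(q+p)\in\Omega_{h^i}$, and we define
$$u_i(p)=\frac{f_{h^i}(r(q+p))-f_h(rq)}r-D_0p .$$
The map $u_i$ is Lipschitz, and its derivative belongs to $\mathcal D-D_0$ almost everywhere. By (6) and the assumption on $f$, we have $\|u_i\|\le1+2b=R/2$ and
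$$a|x_i-x_j|\le\|u_i(p)-u_j(p)\|\le b|x_i-x_j|\qquad\text{for }p\in Q\cap U_i\cap U_j. \tag{7}$$

Let $Q'\subset Q\cap U_i$ be an open axis-parallel box whose first $l$ sides have length at least $W$. Integrating in the $m$-th variable shows that the mean of $\partial_mu_i$ over $Q'$ has norm at most $R/W$, for every $m\le l$. Thus, by Lemma 2.2,
$$\frac1{\operatorname{vol}Q'}\int_{Q'}\|\partial_lu_i\|\le\omega(R/W). \tag{8}$$

*Step 3: random paths.* The box $Q$ consists of $W_0^3$ period cells. Choose one of them, $C_1\times C_2\times C_3$, uniformly at random. Given the cell, choose independent uniformly distributed points
$$\alpha_s\in I_s\cap C_1,\qquad\beta_l\in J_l\cap C_2,\qquad\zeta_i\in K_i\cap C_3 .$$
Fix $s$, and let $i\in\{i(s),j(s)\}$. We claim that
$$\begin{aligned}
\mathbb E\|u_i(\alpha_1,\beta_1,\zeta_i)-u_i(\alpha_s,\beta_1,\zeta_i)\|&\le\delta',\\
\mathbb E\|u_i(\alpha_s,\beta_1,\zeta_i)-u_i(\alpha_s,\beta_2,\zeta_i)\|&\le\delta',\\
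\mathbb E\|u_{i(s)}(\alpha_s,\beta_2,\zeta_{i(s)})-u_{i(s)}(\alpha_s,\beta_2,\zeta_{j(s)})\|&\le\delta'.
\end{aligned} \tag{9}$$
Indeed, the first increment is almost surely at most $\int_{C_1}\|\partial_1u_i(x,\beta_1,\zeta_i)\|\,dx$. Conditioned on $C_2$ and $C_3$, the expectation of this integral is $\pi_1$ times the mean of $\|\partial_1u_i\|$ over the box
$$(0,W_0\pi_1)\times(J_1\cap C_2)\times(K_i\cap C_3),$$
which lies in a tube. Now apply (8) with $l=1$ and $W=W_0$, followed by (5). The other two estimates are proved in the same way, using the boxes
$$(I_s\cap C_1)\times(0,W_0\pi_2)\times(K_i\cap C_3)\quad\text{and}\quad(I_s\cap C_1)\times(J_2\cap C_2)\times(0,W_0\pi_3).$$
These lie in a plate and in a column, and (8) applies with $(l,W)=(2,W_1)$ and $(3,W_2)$, respectively.

Set $\varphi(x_i)=u_i(\alpha_1,\beta_1,\zeta_i)$ and $p_s=(\alpha_s,\beta_2,\zeta_{j(s)})$. The point $p_s$ lies in a column of $U_{i(s)}$ and in a plate of $U_{j(s)}$. By (9),
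$$\mathbb E\sum_{s=1}^M\Big(\|\varphi(x_{i(s)})-u_{i(s)}(p_s)\|+\|\varphi(x_{j(s)})-u_{j(s)}(p_s)\|\Big)\le5M\delta'=\delta.$$
Fix an outcome for which the sum is at most $\delta$. Applying (7) at the points $p_s$ gives (3). ∎

## 3 Random subspaces

We now construct sets on which no linear map does appreciably better than a gaussian one. The method of choosing random test objects and taking a union bound over a net of matrices was used by Larsen and Nelson [8]. Our test objects are subspaces, which is what yields the sharp constant.

**Proposition 3.1** *Let $0<\varepsilon\le1/2$, and let $d\le k$ be positive integers with $\sqrt d\ge\varepsilon\sqrt k+15$. There are $n$ and a symmetric set $T\subset S^{n-1}$ with*
$$\ell_*(T)\le\sqrt d+6\sqrt{\log k}$$
*on which no linear map $L:\mathbb R^n\to\ell_2^k$ is $\varepsilon$-isometric.*

We require the bidiagonal model of a gaussian matrix. Here $\chi_m$ is the law of the length of a standard gaussian vector in $\mathbb R^m$. Its mean is at least $\sqrt{m-1}$.

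**Theorem 3.2** [15] *Let $d\le k$. The singular values of a standard gaussian $k\times d$ matrix have the same joint law as those of a lower bidiagonal $d\times d$ matrix $Z$ with independent entries, where $Z_{i,i}$ has law $\chi_{k-i+1}$ and $Z_{i+1,i}$ has law $\chi_{d-i}$.*

Let $\mathcal M$ be the set of positive semi-definite $n\times n$ matrices of rank at most $k$ and trace $k$. Given $0\le\theta\le1$, $\Sigma\in\mathcal M$ and an $n\times d$ matrix $G$, set
$$\Phi_\Sigma(G)=(1-\theta)\lambda_{\max}(G^*\Sigma G)-(1+\theta)\lambda_{\min}(G^*\Sigma G).$$

**Lemma 3.3** *If $2\le d\le k\le n$ and $G$ is a standard gaussian $n\times d$ matrix, then for every $\Sigma\in\mathcal M$,*
$$\mathbb E\Phi_\Sigma(G)\ge2\big(2\sqrt{kd}-\theta(k+d)-6\sqrt k\big).$$

**Proof.** By rotation invariance, $G^*\Sigma G$ is distributed as $\sum_{i=1}^k\mu_iX_iX_i^*$, where the $X_i$ are independent standard gaussian vectors in $\mathbb R^d$, $\mu_i\ge0$ and $\sum\mu_i=k$. Since $\lambda_{\max}$ is convex and $\lambda_{\min}$ is concave, $\mathbb E\Phi_\Sigma(G)$ is a convex, permutation invariant function of $\mu$. It is therefore minimal at $\mu=(1,\dots,1)$. By Theorem 3.2,
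$$\mathbb E\Phi_\Sigma(G)\ge(1-\theta)\mathbb E|Zv_+|^2-(1+\theta)\mathbb E|Zv_-|^2$$
for any fixed unit vectors $v_+,v_-\in\mathbb R^d$.

As is usual in this model (see, e.g., [10]), we use vectors supported on the first few coordinates. Let $l=\lceil\sqrt d\,\rceil$. Let the $i$-th coordinate of $v_\pm$ be $(\pm1)^i/\sqrt l$ for $i\le l$, and $0$ otherwise. Then $\mathbb E|Zv_\pm|^2=\Delta\pm S$, where
$$\Delta=\frac1l\sum_{i\le l}(k+d+1-2i)\le k+d$$
and
$$S=\frac2l\sum_{i<l}\mathbb EZ_{i+1,i}\,\mathbb EZ_{i+1,i+1}\ge2\Big(1-\frac1l\Big)\sqrt{(d-l)(k-l)}\ge2\sqrt{kd}\Big(1-\frac1l-\frac ld\Big).$$
Since $1/l+l/d\le3/\sqrt d$, we have $S\ge2\sqrt{kd}-6\sqrt k$. The lemma follows from $\mathbb E\Phi_\Sigma(G)\ge2S-2\theta\Delta$. ∎

**Proof of Proposition 3.1.** The assumptions force $k\ge d>225$. Put
$$n=4k^3,\qquad\varepsilon'=\varepsilon+k^{-1/2},\qquad y=\sqrt{d/k},\qquad\theta=\frac{2\varepsilon'}{1+\varepsilon'^2}.$$
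Then $\varepsilon'\le0.6$ and $\varepsilon'+14k^{-1/2}\le y\le1$, so
$$2\sqrt{kd}-\theta(k+d)=\frac{2k(y-\varepsilon')(1-y\varepsilon')}{1+\varepsilon'^2}\ge7\sqrt k.$$
By Lemma 3.3, $\mathbb E\Phi_\Sigma(G)\ge2$ for all $\Sigma\in\mathcal M$. Also $|\Phi_\Sigma(G)|\le2\operatorname{tr}(G^*\Sigma G)$, and this trace has $L_2$ norm at most $\sqrt3\,kd$. The Cauchy-Schwarz inequality gives
$$Pr(\Phi_\Sigma(G)\ge1)\ge\frac1{12k^4}.$$

Call $G$ *regular* if all its singular values lie between $\sqrt n(1-k^{-1/2})$ and $\sqrt n(1+k^{-1/2})$. Recall that the singular values are within $\sqrt d+u$ of $\sqrt n$ with probability at least $1-2e^{-u^2/2}$ [2]. Since $\sqrt{n/k}=2k$, we may take $u=k$. Hence, for each $\Sigma\in\mathcal M$,
$$Pr(G\text{ is regular and }\Phi_\Sigma(G)\ge1)\ge\frac1{24k^4}.$$

Let $\mathcal N\subset\mathcal M$ be a $1/(16n)$-net in the operator norm, with
$$|\mathcal N|\le(1+32nk)^{n^2}\le\exp(16k^7).$$
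Take $k^{13}$ independent copies of $G$. Since $\exp(16k^7-k^9/24)<1$, there is an outcome in which every $\Sigma'\in\mathcal N$ satisfies $\Phi_{\Sigma'}(G_j)\ge1$ for some regular copy $G_j$. Discard the copies that are not regular. For the remaining ones,
$$|\Phi_\Sigma(G_j)-\Phi_{\Sigma'}(G_j)|\le2\|G_j\|^2\|\Sigma-\Sigma'\|\le8n\|\Sigma-\Sigma'\|,$$
and thus
$$\max_j\Phi_\Sigma(G_j)\ge1/2\qquad\text{for every }\Sigma\in\mathcal M. \tag{10}$$

Let $T$ be the union of the unit spheres of the ranges of the $G_j$. Each sphere has width at most $\sqrt d$, so gaussian concentration gives $\ell_*(T)\le\sqrt d+\sqrt{2\log k^{13}}\le\sqrt d+6\sqrt{\log k}$.

Suppose that $L:\mathbb R^n\to\ell_2^k$ is $\varepsilon$-isometric on $T$. For each $j$, the ratio of the extreme singular values of $LG_j$ is then at most
$$\frac{(1+\varepsilon)(1+k^{-1/2})}{(1-\varepsilon)(1-k^{-1/2})}\le\frac{1+\varepsilon'}{1-\varepsilon'}=\sqrt{\frac{1+\theta}{1-\theta}}.$$
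Thus $\Sigma=kL^*L/\operatorname{tr}(L^*L)$ satisfies $\Phi_\Sigma(G_j)\le0$ for all $j$, contradicting (10). ∎

To obtain examples whose width is smaller than $\sqrt{\log k}$, we place these sets in a small spherical cap. For $k\ge2^9$, apply Proposition 3.1 with error $\sqrt{(\log k)/k}$ and with $d=\lceil(\sqrt{\log k}+15)^2\rceil\le k$. Denote the resulting set by $S_k$, and note that
$$\ell_*(S_k)\le7\sqrt{\log k}+16\le14\sqrt{\log k}. \tag{11}$$
Let $e$ be a unit vector orthogonal to the space containing $S_k$. For $0<\rho\le1$, put
$$T_{k,\rho}=\{e\}\cup\big\{\sqrt{1-\rho^2}\,e+\rho s:\ s\in S_k\big\}.$$

**Lemma 3.4** *If $k\ge2^9$ and $0<\varepsilon\le\frac{\rho^2}6\sqrt{\frac{\log k}k}$, then no linear map into $\ell_2^k$ is $\varepsilon$-isometric on $T_{k,\rho}$.*

**Proof.** Such a map $L$ would satisfy $\big||Lt|^2-1\big|\le3\varepsilon$ on $T_{k,\rho}$. Averaging over the two points that correspond to $s$ and $-s$ gives
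$$\big|(1-\rho^2)|Le|^2+\rho^2|Ls|^2-1\big|\le3\varepsilon.$$
Since $\big||Le|^2-1\big|\le3\varepsilon$ as well, every $s\in S_k$ satisfies
$$\big||Ls|-1\big|\le\big||Ls|^2-1\big|\le\frac{6\varepsilon}{\rho^2}\le\sqrt{\frac{\log k}k},$$
contrary to the choice of $S_k$. ∎

## 4 Applications to optimal embeddings

The improvement for small $\varepsilon$ uses a form of the Klartag-Mendelson estimate for sets that need not lie on the sphere. Its gaussian case is due to Schechtman [14].

**Theorem 4.1** [11] *Let $\Gamma$ be a $q\times n$ matrix with independent isotropic rows, whose one-dimensional marginals have $\psi_2$ norm at most $\beta$. Then for every bounded $S\subset\mathbb R^n$,*
$$\mathbb E\sup_{s\in S}\big||\Gamma s|-\sqrt q\,|s|\big|\le C\beta^2\ell_*(S).$$

We spend half of the coordinates on preserving a subspace exactly, and project only the remainder at random. This device is familiar in numerical linear algebra (see, for example, [12]). Here Sudakov's inequality guarantees that the remainder is short.

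**Lemma 4.2** *Let $T\subset S^{n-1}$ satisfy $\ell_*(T)\le w$, and let $q\ge2$ be an integer. There is a linear map $L:\mathbb R^n\to\ell_2^{2q}$ such that*
$$\sup_{t\in T}\big||Lt|^2-1\big|\le\frac{Cw^2}{\sqrt{q\log q}}.$$

**Proof.** By Sudakov's inequality, $T$ can be covered by at most $q$ balls of radius $r=Cw/\sqrt{\log q}$. Let $F$ be the span of their centers, and let $S=P_{F^\perp}T$. Then $|s|\le r$ for all $s\in S$, and $\ell_*(S)\le w$ by Jensen's inequality. Theorem 4.1, applied to a gaussian matrix, gives a $q\times n$ matrix $\Gamma$ with $\big||\Gamma s|/\sqrt q-|s|\big|\le Cw/\sqrt q$ on $S$.

Set $Lt=(P_Ft,\ q^{-1/2}\Gamma P_{F^\perp}t)\in F\oplus\mathbb R^q$. For $t\in T$ and $s=P_{F^\perp}t$,
$$\big||Lt|^2-1\big|=\Big|\frac{|\Gamma s|^2}q-|s|^2\Big|\le\frac{Cw}{\sqrt q}\Big(2r+\frac{Cw}{\sqrt q}\Big)\le\frac{C'w^2}{\sqrt{q\log q}}.\qquad∎$$

**Proof of Theorem 1.2.** *The upper bounds.* Let $A$ be a finite set such that $T=T(A)$ has width at most $w$. We first recall why (1) holds. Let $G$ be a standard gaussian matrix with $k$ rows, and let $a_k\ge\sqrt{k-1}$ be the mean of $\chi_k$. Gordon's inequalities [3] give
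$$\mathbb E\max_{t\in T}|Gt|\le a_k+w,\qquad\mathbb E\min_{t\in T}|Gt|\ge a_k-w .$$
For $k=\lceil w^2/\varepsilon^2\rceil+1$, the variable $(1-\varepsilon)\max_T|Gt|-(1+\varepsilon)\min_T|Gt|$ has mean at most $2w-2\varepsilon a_k\le0$. It is therefore non-positive with positive probability. Since $\min_T|Gt|>0$ almost surely, a multiple of some realization of $G$ is an $\varepsilon$-isometry of $A$.

Next, put $y=w^2/\varepsilon$ and $q=\lceil C_1y^2/\log y\rceil$, where $C_1\ge1$ is a large absolute constant. Then $q\ge y$, so $q\log q\ge C_1y^2$, and the map of Lemma 4.2 is $\varepsilon$-isometric on $T$. Its target dimension is $2q\le Cw^4/(\varepsilon^2\log(w/\varepsilon))$.

*The lower bound.* Let $k=k(w,\varepsilon)$ and $\Lambda=\sqrt{\log(900k)}\ge2.6$. Whenever we apply Theorem 1.4 below, we choose $\eta$ so that $\eta\sqrt{n+4}\le0.1$. The error in its first property then contributes at most $0.1$ to the width.

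Suppose first that $w\ge100\Lambda$. Put $k'=\max\{k,900\}$ and $d=\lceil(\varepsilon\sqrt{k'}+15)^2\rceil$, so that $d\le k'$. Take $T$ from Proposition 3.1 for $k'$ and $d$, and take $A$ from Theorem 1.4. Then $A$ admits no $\varepsilon$-isometry into $\ell_2^{k'}$, and hence none into $\ell_2^k$. By the definition of $k$,
$$w<\ell_*(T(A))\le2.1+\sqrt d+6\sqrt{\log k'}\le\varepsilon\sqrt k+34+6\Lambda\le\varepsilon\sqrt k+20\Lambda .$$
Since $w\ge40\Lambda$, it follows that
$$\varepsilon\sqrt k\ge w-20\Lambda\ge\frac{w^2}{w+40\Lambda}.$$

Suppose now that $w<100\Lambda$. Put $k'=900k$ and $\rho=w/(100\Lambda)$, and apply Theorem 1.4 to $T_{k',\rho}$. Up to an error of norm at most $\eta$, every element of $T(A)$ is the sum of a vector in the unit ball of $\mathbb R^4\oplus\mathbb Re$ and a vector in $[-\rho,\rho]S_{k'}$. By (11), and because $w\ge3$,
$$\ell_*(T(A))\le\sqrt5+14\rho\Lambda+0.1=\sqrt5+0.14w+0.1\le w .$$
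Hence $A$ admits an $\varepsilon$-isometry into $\ell_2^{k'}$, and so some linear map into $\ell_2^{k'}$ is $\varepsilon$-isometric on $T_{k',\rho}$. By Lemma 3.4,
$$30\,\varepsilon\sqrt k=\varepsilon\sqrt{k'}>\frac{\rho^2\Lambda}6=\frac{w^2}{6\cdot10^4\,\Lambda}.$$

In both cases $\varepsilon\sqrt k\ge w^2/(w+C\Lambda)$. By (1) we have $\Lambda\le C\sqrt{\log(w/\varepsilon)}$, which proves (2). The last two assertions of the theorem follow from (2), once we note that $\log(1/\varepsilon)/w^2\to0$ forces $w\to\infty$. ∎

**Proof of Corollary 1.3.** As in [13], we arrange finite examples in clusters that converge to a point. For $j\ge9$, place the sets $S_{2^j}$ in mutually orthogonal finite-dimensional subspaces $H_j\subset\ell_2$, all orthogonal to $H_0=\mathbb R^4\oplus\mathbb Re$. Put
$$\rho_j=\frac1{\sqrt j},\qquad\eta_j=\frac{2^{-j}}{\sqrt{5+\dim H_j}},\qquad\varepsilon_j=\frac16\sqrt{\frac{\log2}{j\,2^j}} .$$
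Apply Theorem 1.4 to $T_{2^j,\rho_j}$ with error $\eta_j$. By Lemma 3.4 and compactness, the resulting set has a finite subset $A_j\subset H_0\oplus H_j$ that admits no $\varepsilon_j$-isometry into $\ell_2^{2^j}$. Translate and dilate $A_j$ within $H_0\oplus H_j$ so that it lies within distance $\eta_j2^{-j}$ of $2^{-j}e$. The set $A=\{0\}\cup\bigcup_jA_j$ is compact.

If $x\in A_i$, and either $y=0$ or $y\in A_j$ with $j>i$, then $|x-y|\ge2^{-i-2}$. Therefore the component of $(x-y)/|x-y|$ in any $H_m$, $m\ge9$, has norm at most $4\eta_m$. Differences within a single cluster are controlled by the first property in Theorem 1.4. Altogether,
$$\ell_*(T(A))\le\sqrt5+4\sum_{j\ge9}2^{-j}+\mathbb E\sup_{j\ge9}\xi_j,\qquad\text{where }\ \xi_j=\rho_j\sup_{s\in S_{2^j}}|\langle g,s\rangle| .$$
By (11), $\mathbb E\xi_j\le14$, and gaussian concentration gives $Pr(\xi_j>14+u)\le e^{-ju^2/2}$. Summing over $j$ for $u\ge1$ shows that $\ell_*(T(A))\le C$. The upper bound on the dimension now follows from Theorem 1.2.

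If $\varepsilon\le\varepsilon_9$, let $j$ be the largest index with $\varepsilon_j\ge\varepsilon$. Then $j\le C\log(1/\varepsilon)$ and $\varepsilon_{j+1}<\varepsilon$. Any $\varepsilon$-isometry of $A$ restricts to an $\varepsilon_j$-isometry of $A_j$, so its target dimension exceeds
$$2^j\ge\frac c{\varepsilon^2\log(1/\varepsilon)}.$$
For $\varepsilon_9<\varepsilon\le1/2$, the bound $k\ge1$ is sufficient. ∎

**Remark:** The finite sets that give the lower bound are obtained by compactness, and we have no estimate on their cardinality. In particular, Theorem 1.2 makes no claim about the best constant in the Johnson-Lindenstrauss Lemma as a function of the number of points. When $\log(1/\varepsilon)$ is comparable to $w^2$ or larger, it determines $k(w,\varepsilon)$ only up to absolute constants.
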